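# Order-Optimal Worst-Case Energy and Backlog Tradeoffs in Systems with Many Asynchronous Servers

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies $S$ heterogeneous servers that process a fixed number of classes of Poisson arrivals over asynchronous frames. On each frame, a processing mode and an idle time determine the jobs served, the frame length, and the energy. A known algorithm has power gap $O(1/V)$ and backlog $O(V)$, but its backlog can be $\Omega(S)$ for every $V$. We find the best worst-case tradeoff jointly in the gap and in $S$. Assume uniformly bounded, compact option sets, adjustable idle times, and spare capacity proportional to $S$. For a small constant $c$ and any $0<\epsilon\le cS$, total average power can be brought within $\epsilon$ of optimal with $O(S/\epsilon)$ jobs waiting on average. If the minimum power is also affine in the arrival rates within a known distance proportional to $S$, the backlog falls to $O(\sqrt{SL}+L)$ for $\epsilon\le c\sqrt S$, where $L=\log(\sqrt S/\epsilon)$. For every $S$, each bound is matched to within a constant factor by a lower bound for all causal algorithms on an explicit system. The algorithms use arrival counts and the option sets of all servers, but not the arrival rates.**

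## I. Introduction

Consider $S$ servers that share $N$ queues, one for each class of jobs. Each server divides its own timeline into frames. A frame consists of a processing period, run in a mode of the server's choice, followed by an idle period. Frame lengths depend on these choices, so the servers have no common decision times. The objective is to keep both the average power and the number of waiting jobs small.

This model is due to Neely [1]. Theorem 3 of [1] shows that a drift-plus-penalty ratio rule has power gap at most $G/V$ and average backlog at most
$$\sum_{n}\lambda_n+\frac{G+G_0V}{\text{capacity slack}},$$
where $\lambda_n$ are the arrival rates. The constants are not computed there. The proof charges each of the $S$ servers for a backlog error of order $S$, which makes $G$ of order $S^2$. When the rates, the slack, and $G_0$ have their natural order $S$, the guarantee for a total gap $\epsilon$ reads $O(S+S^2/\epsilon)$. The growth with $S$ is not just a feature of the analysis. Section III gives systems where that algorithm has backlog at least $3S/8$ for every $V$.

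The difficulty is one of timing. If the servers start their frames together, order $S$ jobs accumulate between starts. The starts must therefore remain spread out, even though each change of mode moves all later frame boundaries.

We develop two algorithms that maintain this spread. Under the assumptions of Section II, with slack proportional to $S$, the results are as follows.

- A total gap $\epsilon\le cS$ is achievable with backlog $O(S/\epsilon)$ (Theorem 3). For a fixed gap per server, the total backlog is thus bounded independently of $S$.
- Suppose also that the minimum power is affine within a known distance proportional to $S$ of the arrival rates. Then a gap $\epsilon\le c\sqrt S$ is achievable with backlog $O(\sqrt{SL}+L)$, where $L=\log(\sqrt S/\epsilon)$ (Theorem 4).
- Neither order can be improved over its class of systems, even with known rates (Theorems 1 and 2).

For a constant total gap, the order $S^2$ above becomes $S$ in general and $\sqrt{S\log S}$ in the affine case. There are some costs relative to [1]. The algorithms are randomized, they use the option sets of all servers, and their bounds hold after a start-up time. We also assume compact option sets and a positive range of idle times. The latter assumption cannot be dropped.

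The closest later work is by Wei and Neely [2], who treat random frames on a slotted timeline and prove an $O(\epsilon)$ gap with $O(1/\epsilon^2)$ convergence time. For slotted systems of fixed size, square-root and logarithmic or polylogarithmic tradeoffs appear in [3][4][5][6]. Those results do not determine the optimal dependence on the number of asynchronous servers. In different many-server models, [7] obtains vanishing waiting time and energy waste in a fluid limit, and [8] obtains a square-root cost gap for bin packing.

Several ingredients below come from earlier work. Superpositions of independent stationary service processes are used in [9][10] to bound uncontrolled multi-server queues, and [10] obtains $1/(1-\rho)$ scaling uniformly in the number of servers. A related design based on single-server plans appears in [8]. Our ordering of frames follows fair queueing [11], and the random initial credits are a form of systematic sampling [12]. The lower bounds use an assembly-like queue [13], a newsvendor comparison [14], and a rare-event argument of the type in [15]. The new step is to follow a changing allocation, with unequal frame lengths and unknown rates, without losing the spread of the frame starts.

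## II. Problem Formulation

The $N$ classes arrive as independent Poisson processes with rate vector $\lambda=(\lambda_1,\ldots,\lambda_N)$. At time $0$ the queues are empty and every server begins a frame. A frame of server $s$ uses a mode $m\in\mathcal M_s$ and an idle time $I\in[0,I_s^{max}]$. We call $\alpha=(m,I)$ an *action*. It determines the frame length $T_s(\alpha)$, the energy $e_s(\alpha)$, and an integer vector $\mu_s(\alpha)$ of offered service. The length is the duration of mode $m$ plus $I$, and idle time draws a constant power. Mode sets can be infinite and can differ between servers.

### A. Mode Selection Assumptions

For all servers and actions, assume
$$0<T^{min}\le T_s(\alpha)\le T^{max},\qquad 0\le e_s(\alpha)\le e^{max},\qquad 0\le\mu_{sn}(\alpha)\le\mu^{max}.$$
Assume also that each server has a compact set of triples $(e_s,T_s,\mu_s)$, a *null* mode that serves no jobs, and $I_s^{max}\ge I_0>0$. We call $T^{min},T^{max},e^{max},\mu^{max},I_0$ the *frame constants*. Define
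$$\gamma\triangleq\mu^{max}/T^{min},\qquad T_0\triangleq T^{max}(1+T^{max}/I_0).$$

*Lemma 1:* Any interval of length $\ell\ge T_0$ can be filled exactly with null frames.

*Proof:* Let $D$ be the duration of the null mode, and let $k=\lfloor \ell/D\rfloor\ge T^{max}/I_0$. Use $k$ frames of length $\ell/k\in[D,D+D/k]\subseteq[D,D+I_0]$. □

### B. Queueing

As in [1], jobs leave the queue when they are selected for service, and unused offered service is lost. Let $Q_n(t)$ be the number of class $n$ jobs waiting at time $t$. For an interval $J=(u,t]$, let $A_n(J)$ count the class $n$ arrivals. Let $M_{sn}(J)$ be the class $n$ service offered by frames of server $s$ that start in $J$, and let $M_n=\sum_sM_{sn}$. Then
$$Q_n(t)=\sup_{0\le u\le t}\big[A_n(u,t]-M_n(u,t]\big].\tag{1}$$

### C. Time Averages

Let $\mathcal E(t)$ be the total energy of all frames started by time $t$. Define
$$\overline P\triangleq\limsup_{t\to\infty}\frac{\mathbb E[\mathcal E(t)]}{t},\qquad \overline Q\triangleq\limsup_{t\to\infty}\frac1t\int_0^t\sum_n\mathbb E[Q_n(u)]\,du.$$

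We write $|J|$ for the length of an interval, $|y|$ for the maximum norm of a vector, $\mathbf 1$ for the all-ones vector, and $\|X\|_p=\mathbb E[|X|^p]^{1/p}$. Positive constants $c,C$, and those implied by $O(\cdot)$, can change from line to line. They depend only on $N$, the frame constants, and the parameter $\eta$ defined below. **They never depend on $S$.**

## III. Optimality and Lower Bounds

Let $\mathcal P_s$ be the convex hull of the points $(e_s(\alpha),\mu_s(\alpha))/T_s(\alpha)$. For $y\ge0$, define
$$\Phi(y)\triangleq\min\Big\{\sum_sP_s\;:\;(P_s,x_s)\in\mathcal P_s\ \forall s,\ \ \sum_sx_s\ge y\Big\}.\tag{2}$$
Let $\Lambda$ be the set of $y\ge 0$ for which (2) is feasible. The value $\Phi(\lambda)$ is the minimum power for stability, called $p^{opt}(\lambda)$ in [1, Theorem 2]. The convex form (2) follows from [2, Lemma 3.1].

For $y\in\Lambda$, fix a minimizer $z_s(y)=(P_s(y),x_s(y))$. For $y\notin\Lambda$, set $z_s(y)=z_s^0$, the point given by the null mode with no idling.

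*Slack Assumption:* For some $\eta\in(0,1]$, we have $\lambda+\eta S\mathbf 1\in\Lambda$.

This is assumed throughout. It implies $\lambda_n\le\gamma S$.

*Lemma 2:* Every $y\ge0$ with $|y-\lambda|\le\eta S$ is in $\Lambda$. For all $y\ge0$,
$$\sum_sP_s(y)\le\Phi(\lambda)+C|y-\lambda|.$$

*Proof:* Let $r=|y-\lambda|$. Every allocation has total power at most $CS$, which settles the case $r>\eta S$. Otherwise, mix the allocations for $\lambda$ and $\lambda+\eta S\mathbf 1$, with weight $r/(\eta S)$ on the second. The mixture has rate at least $\lambda+r\mathbf 1\ge y$ and power at most $\Phi(\lambda)+Cr$. □

Section V uses one further condition.

*Affine Assumption:* $\Phi$ is affine on $\{y\ge0:|y-\lambda|\le\eta S\}$.

For example, suppose there are finitely many server types in fixed proportions, each with finitely many modes. Varying the idle time of one mode traces a line segment in $\mathcal P_s$, so each $\mathcal P_s$ is a polytope. Hence $\Phi(Sx)/S$ is a polyhedral function of $x$ that does not depend on $S$. Both assumptions then hold for $\lambda=Sx$, with $\eta$ independent of $S$, for all interior $x$ outside finitely many hyperplanes.

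### A. Two Example Systems

Both systems have $S$ identical servers, $I^{max}_s=1$, zero idle power, and a null mode of duration $1$ and energy $0$.

- *System I* has two classes with $\lambda=(S/2,S/2)$. Its only other mode offers service to one job of each class, with duration $1$ and energy $1$. Here $\Phi(y)=\max[y_1,y_2]$ on $[0,S]^2$. The Slack Assumption holds with $\eta=1/2$.
- *System II* has one class with $\lambda=3S/4$. A slow mode serves one job with duration $2$ and energy $1$. A fast mode serves one job with duration $1$ and energy $2$. Here $\Phi(y)=\max[y,3y-S]$ on $[0,S]$. Both assumptions hold with $\eta=1/4$.

If frames start only at integer times, then $Q_n(t)\ge A_n(\lfloor t\rfloor,t]$. In either system this gives $\overline Q\ge\frac12\sum_n\lambda_n\ge3S/8$. The rule in [1, Section IV-A] chooses idle times in $\{0,I_s^{max}\}$, so it is subject to this bound for every $V$. If $I_s^{max}$ were $0$, every algorithm would be subject to it. This is why we require $I_0>0$.

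### B. Lower Bounds

The next two theorems apply to all causal algorithms with $\overline Q<\infty$. Such an algorithm can know $\lambda$, can randomize, and can choose each idle time after processing ends.

*Theorem 1:* In System I, for every $S$,
$$\overline P-\Phi(\lambda)\ge\frac{S}{64(\overline Q+1)}.$$

*Proof:* Let $J=(t,t+\ell]$, where $S\ell\ge1$. The frames started in $J$ use energy at least
$$\max[A_1(J),A_2(J)]-Q_1(t+\ell)-Q_2(t+\ell).$$
The difference $Z=A_1(J)-A_2(J)$ has $\mathbb E[Z^2]=S\ell$ and $\mathbb E[Z^4]=3(S\ell)^2+S\ell\le4(S\ell)^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\mathbb E[Z^2]^{3/2}/\mathbb E[Z^4]^{1/2}\ge\sqrt{S\ell}/2.$$
Thus the maximum has mean at least $S\ell/2+\sqrt{S\ell}/4$. Averaging over $t$ gives
$$\ell\,(\overline P-S/2)\ge\sqrt{S\ell}/4-\overline Q.$$
Choose $\ell=64(\overline Q+1)^2/S$. □

*Theorem 2:* In System II, there are absolute constants $c,C$ such that for every $S$,
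$$\overline P-\Phi(\lambda)\ge c\sqrt S\,\exp\Big(-\frac{C\,\overline Q^{\,2}}{S+\overline Q}\Big).$$

*Proof:* Let $Y(t)$ count the servers that are not processing a job. Let $\overline Y$ be the $\limsup$ of the time averages of $\mathbb E[Y(t)]$. In either mode, the energy of a job is $3$ minus its duration. Hence
$$\mathcal E(t)\ge3\big(A(0,t]-Q(t)\big)-St+\int_0^tY(u)\,du-2S.$$
The queue falls by at most $S(\ell+1)$ in time $\ell$, so $\overline Q<\infty$ implies $\mathbb E[Q(t)]/t\to0$. Since $\Phi(\lambda)=3\lambda-S$, we obtain $\overline P-\Phi(\lambda)\ge\overline Y$. We bound $\overline Y$ in two cases.

*Case 1: $\lambda\ge25$ and $\overline Q\le\lambda/2$.* The number of jobs waiting or in service is $Q(t)+S-Y(t)$. All durations are at least $1$, so the completions in $(t,t+1]$ are known at time $t$. Therefore
$$Q(t+1)-Y(t+1)=A(t,t+1]-\xi(t),$$
where $\xi(t)$ is determined by the history up to $t$ and is independent of $A(t,t+1]$. It follows that
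$$Y(t+1)\ge(\xi(t)-A(t,t+1])^+,\qquad \mathbb E[\xi(t)]\ge\lambda-\mathbb E[Q(t+1)].$$
Let $\psi(x)=\mathbb E[(x-A)^+]$, where $A$ is Poisson with mean $\lambda$. This function is convex and non-decreasing. Applying Jensen's inequality to $\xi(t)$, and then to the time average, gives $\overline Y\ge\psi(\lambda-\overline Q)$.

For integers $1\le k\le\lambda$, the bounds $k!\le3\sqrt k\,k^k\exp(-k)$ and $\log x\le x-1$ give
$$\Pr[A=k]\ge\frac{1}{3\sqrt\lambda}\exp\big(-(\lambda-k)^2/\lambda\big).$$
The interval $[\lambda-\overline Q-2\sqrt\lambda,\ \lambda-\overline Q-\sqrt\lambda]$ contains at least $\sqrt\lambda/2$ integers, all in $[1,\lambda]$. Thus
$$\overline Y\ge\frac{\sqrt\lambda}{6}\exp\big(-2\overline Q^{\,2}/\lambda-8\big).$$
This proves the claim because $S+\overline Q\le2S$.

*Case 2: otherwise.* Now $S\le\frac83\overline Q+34$. With probability $\exp(-\lambda\ell)$, independently of the past, no jobs arrive in $(t,t+\ell]$. On this event, the total time spent processing jobs in that interval is at most $2S+2Q(t)$. Taking expectations and averaging over $t$ gives
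$$\ell\,\overline Y\ge\exp(-\lambda\ell)\,(S\ell-2S-2\overline Q).$$
The choice $\ell=4+4\overline Q/S$ yields
$$\overline Y\ge(S/2)\exp(-3S-3\overline Q)\ge(S/2)\exp(-11\overline Q-102).$$
Finally, in this case either $\overline Q<1$ or $\overline Q\le38\,\overline Q^{\,2}/(S+\overline Q)$. □

## IV. The Dynamic Algorithm for General Systems

The first algorithm has a parameter $V\ge1$. Set $\epsilon=S/V$ and $H=\lceil\kappa V\rceil$. The constant $\kappa$, fixed in the proof of Theorem 3, depends only on $N$ and the frame constants. We take $V$ large enough that $H\ge T_0$.

- At time $jH^2$, for $j\ge1$, compute the empirical arrival rate $\hat\lambda_j$ over the preceding $H^2$ time units. Set $z_{sj}=z_s(\hat\lambda_j+\epsilon\mathbf 1)$. Set $z_{s0}=z_s^0$.
- For $k=jH+i$ with $j\ge1$ and $0\le i<H$, define the target
$$(P_{sk},x_{sk})=(1-i/H)\,z_{s,j-1}+(i/H)\,z_{sj}\in\mathcal P_s.$$
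- Each server independently draws one offset $U_s$, uniform on $[0,H)$, and runs null frames until time $U_s+H^2$. For each $k\ge H$, it fills the *superframe* $[U_s+kH,\ U_s+(k+1)H)$ with the schedule that Lemma 3 gives for the target $(P_{sk},x_{sk})$.

The targets depend only on past arrivals, and they move slowly:
$$|x_{s,k+1}-x_{sk}|\le\gamma/H.\tag{3}$$

### A. The Decisions Within a Superframe

*Lemma 3:* For each $(P,x)\in\mathcal P_s$, there is a deterministic sequence of frames that fills $[0,H)$ exactly and uses energy at most $HP+C$. The service $m(v)$ offered by its frames that start in $[0,v]$ satisfies $|m(v)-vx|\le C$ for $0\le v\le H$. Here $C$ does not depend on $\eta$.

*Proof:* By Carathéodory's theorem, $(P,x)=\sum_i\theta_i(e_i,\mu_i)/T_i$ for at most $N+2$ actions, with positive weights that sum to $1$. Give the $\ell$th copy of action $i$ the label $\ell T_i/\theta_i$, and run the copies in order of label.

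After a frame with label $t$, the time $v_i$ spent on action $i$ lies in $[\theta_it-T_i,\theta_it]$. The elapsed time $v=\sum_iv_i$ therefore satisfies $|v_i-\theta_iv|\le(N+2)T^{max}$. So the cumulative energy and service are within $C$ of $v(P,x)$.

Stop at the last frame boundary that does not exceed $H-T_0$. The remaining time is between $T_0$ and $T_0+T^{max}$. Fill it using Lemma 1. □

### B. A Backlog Bound

This subsection is used for both algorithms. We need two standard facts.

First, let $\xi$ be a sum of independent zero-mean variables, each bounded in magnitude by $b$, with total variance at most $v$. Bernstein's inequality and its moment form [16, Chapter 2] give
$$\Pr[|\xi|\ge x]\le2\exp\Big(\frac{-x^2}{2v+2bx/3}\Big),\qquad\|\xi\|_p\le C(\sqrt{pv}+pb)\quad(p\ge2).\tag{4}$$
Both bounds also hold, with $b=1$, for a centered Poisson variable of variance at most $v$.

Second, for independent zero-mean $\xi_j$, expanding the fourth power gives
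$$\Big\|\sum_j\xi_j\Big\|_4^2\le\sqrt3\sum_j\|\xi_j\|_4^2.\tag{5}$$

The next lemma is a standard chaining estimate.

*Lemma 4:* Let $p\ge4$ and $\sigma,\beta>0$. Suppose a finite sequence $Y_0,Y_1,\ldots$ satisfies $\|Y_0\|_p\le\sigma$ and $\|Y_k-Y_l\|_p\le\sigma\sqrt{|k-l|}$. Let $Y^*=\max_k[Y_k-\beta k]$.

(a) $\mathbb E[Y^*]\le C(\sigma+\sigma^2/\beta)$.

(b) If also $\|Y_k\|_p\le\sigma\sqrt m$ for all $k$, for some integer $m\ge1$, then $\mathbb E[Y^*]\le C(\sigma\sqrt m+\exp(-p)\,\sigma^2/\beta)$.

*Proof:* Extend the sequence by repeating its last term. Given any integer $m\ge1$, choose $\ell$ with $m\le2^\ell<2m$. For $i<m$, the difference $Y_{k+i}-Y_k$ is a sum of dyadic increments, at most one of each length $2^h$ with $h<\ell$. There are $2^{\ell-h}$ increments of length $2^h$, so the largest has norm at most $2^{(\ell-h)/4}\sigma2^{h/2}$. Summing over $h$ gives
$$\Big\|\max_{0\le i<m}|Y_{k+i}-Y_k|\Big\|_p\le9\sigma\sqrt m.$$
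We also use the inequality $(G-y)^+\le G^q/y^{q-1}$ for $G\ge0$, $y>0$, $q\ge1$.

(a) Take $m=\lceil\sigma^2/\beta^2\rceil$ and $G_i=\max_{k<2^im}|Y_k|$. Then $\|G_i\|_4\le10\sigma\sqrt{2^im}$, and
$$\mathbb E[Y^*]\le\mathbb E[G_0]+\sum_{i\ge1}\mathbb E[(G_i-\beta2^{i-1}m)^+]\le10\sigma\sqrt m+\frac{C\sigma^4}{\beta^3m}.$$
Substituting the value of $m$ proves (a).

(b) Take $G_i=\max_{im\le k<(i+1)m}|Y_k|$ and $g=10\sigma\sqrt m$, so that $\|G_i\|_p\le g$. Since $Y^*\le3g+\sum_{i\ge0}(G_i-3g-\beta mi)^+$,
$$\mathbb E[Y^*]\le3g+\sum_{i\ge0}\frac{g^p}{(3g+\beta mi)^{p-1}}\le4g+\frac{3^{2-p}g^2}{\beta m}.$$
The last step bounds the terms with $i\ge1$ by an integral. □

*Lemma 5:* Fix a class $n$ and numbers $0<\epsilon\le S$, $t_1>0$, $p\ge4$, $W\ge p/S$, and $\sigma>0$. Suppose that for all intervals $J\subset[t_1,\infty)$,
$$A_n(J)-M_n(J)\le X(J)+X'(J)-\epsilon|J|/2,\tag{6}$$
where $X$ and $X'$ are additive over adjacent intervals. Suppose also that whenever $|J|\ge p/S$,
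$$\|X(J)\|_p\le C\sqrt{pS\min[|J|,W]},\qquad\|X'(J)\|_4\le\sigma\sqrt{|J|}.\tag{7}$$
Then for all $t\ge t_1(1+8\gamma S/\epsilon)$,
$$\mathbb E[Q_n(t)]\le C\Big(\sqrt{pSW}+\frac{pS\exp(-p)}{\epsilon}+\sigma\sqrt{p/S}+\frac{\sigma^2}{\epsilon}\Big).$$

*Proof:* Let $\Delta=p/S$ and $\beta=\epsilon\Delta/8\le p$. For $0\le k\le(t-t_1)/\Delta$, let $J_k=(t-k\Delta,t]$, and let $a_k$ count the class $n$ arrivals in $(t-(k+1)\Delta,\,t-k\Delta]$.

If $t_1\le u\le t$ and $k=\lfloor(t-u)/\Delta\rfloor$, then (6) gives
$$A_n(u,t]-M_n(u,t]\le a_k+X(J_k)+X'(J_k)-4\beta k.$$
If $u<t_1$, use this bound at $t_1$ and add $A_n(0,t_1]$. In that case, the condition on $t$ gives $2\beta k\ge2\gamma St_1-2\beta$. By (1),
$$Q_n(t)\le\big(A_n(0,t_1]-2\gamma St_1\big)^++2\beta+\max_k[a_k+X(J_k)-\beta k]+\max_k[X'(J_k)-\beta k].$$

The first term has mean at most $1$, because $\lambda_n\le\gamma S$ and $(x-y)^+\le x^2/y$. So the first two terms contribute at most $Cp\le C\sqrt{pSW}$.

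By (4), $\|a_k\|_p\le Cp$. By (7), Lemma 4(b) applies to the first maximum with scale $Cp$ and $m=\lceil W/\Delta\rceil\le 2W/\Delta$. This gives the first two terms of the result. Lemma 4(a), with exponent $4$ and scale $\sigma\sqrt\Delta$, applies to the second maximum and gives the last two terms. □

### C. Performance Analysis

Let $\mathcal F$ be the $\sigma$-field generated by the entire arrival process, and define $\tilde M_n(J)\triangleq\mathbb E[M_n(J)\mid\mathcal F]$. Given $\mathcal F$, the targets are fixed and the servers are independent.

*Lemma 6:* There is a constant $C_1$, depending only on $N$ and the frame constants, such that for all $J\subset[2H^2,\infty)$,
$$\tilde M_n(J)\ge\int_J\sum_s\big(x_{s,\lfloor t/H\rfloor}\big)_n\,dt-\frac{C_1S|J|}{H}.\tag{8}$$
If also $|J|\ge1/S$, then $\|M_n(J)-\tilde M_n(J)\|_4\le C\sqrt{S|J|}$.

*Proof:* Condition on $\mathcal F$, and fix $s$ and $n$. Write $x_k$ for the class $n$ target of superframe $k$, and $m_k(v)$ for its cumulative class $n$ service from Lemma 3.

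A frame at position $v'$ within superframe $k$ starts at a time that is uniform on $[kH+v',(k+1)H+v')$. So at time $kH+v$, with $0\le v<H$, the expected rate of offered service is
$$\frac{m_k(v)+m_{k-1}(H)-m_{k-1}(v)}{H}=x_k+O(1/H),\tag{9}$$
by Lemma 3 and (3). Summing over servers proves (8).

Next, let $k(t)=\lfloor t/H\rfloor-1$. At time $t$, the server is in superframe $k(t)$ or $k(t)+1$. In both cases, Lemma 3 and (3) give
$$M_{sn}(0,t]=\sum_{H\le l<k(t)}m_l(H)+\big(t-U_s-k(t)H\big)x_{k(t)}+O(1).$$
For $J=(u,t]$, it follows that $M_{sn}(J)$ is an $\mathcal F$-measurable quantity plus $-U_s(x_{k(t)}-x_{k(u)})+O(1)$. By (3), it differs from its conditional mean by at most
$$C\min[H,\,1+|J|/H]\le C(1+\sqrt{|J|}).$$

For $|J|\ge1$, the conditional variance is thus at most $C|J|$. The same holds for $|J|<1$, since then $0\le M_{sn}(J)\le C$ and its conditional mean is at most $C|J|$ by (9). Applying (4) to the sum over servers gives the bound $C(\sqrt{S|J|}+1+\sqrt{|J|})$. This is at most $C\sqrt{S|J|}$ when $|J|\ge1/S$. □

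*Theorem 3:* Suppose the assumptions of Section II and the Slack Assumption hold. There are constants $V_0$ and $C$, independent of $S$, such that for all $V\ge V_0$ and all $t\ge CV^3$, the algorithm of this section satisfies:

(a) $\mathbb E[\mathcal E(t)]/t\le\Phi(\lambda)+CS/V$.

(b) $\sum_n\mathbb E[Q_n(t)]\le CV$.

The same bounds hold for $\overline P$ and $\overline Q$.

*Proof:* Set $\kappa=\max[1,4C_1,8\sqrt\gamma]$. Take $V_0\ge\max[T_0,2/\eta]$, so that $\epsilon\le\eta S/2$. By (4),
$$\|\hat\lambda_j-\lambda\|_4\le C\sqrt S/H\le C\epsilon.\tag{10}$$

(a) By Lemma 2 and (10), $\mathbb E[\sum_sP_{sk}]\le\Phi(\lambda)+C\epsilon$ for $k\ge2H$. Lemma 3 adds at most $CS\le C\epsilon H$ to the total energy for each $k$. All earlier frames together use energy at most $CSH^2$. Hence
$$\mathbb E[\mathcal E(t)]\le t(\Phi(\lambda)+C\epsilon)+CSH^2,$$
which proves (a).

(b) Fix $n$, and define the rate deficits
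$$d_j\triangleq\Big(\lambda_n+\epsilon-\sum_sx_{sn}(\hat\lambda_j+\epsilon\mathbf 1)\Big)^+,\qquad j\ge1.$$
These are independent and at most $(\gamma+1)S$. If $|\hat\lambda_j-\lambda|\le\eta S/2$, then $\hat\lambda_j+\epsilon\mathbf 1\in\Lambda$ by Lemma 2, and so $d_j\le|\hat\lambda_{jn}-\lambda_n|$. Thus $d_j\le C|\hat\lambda_j-\lambda|$ in all cases, and $\|d_j\|_4\le C\sqrt S/H$. Using Chebyshev's inequality for the event $|\hat\lambda_j-\lambda|>\eta S/2$, and increasing $V_0$ if needed, we also have
$$\mathbb E[d_j]\le\sqrt{\gamma S}/H+C/H^2\le\epsilon/4.$$

When $\lfloor t/H\rfloor=jH+i$ with $j\ge2$ and $0\le i<H$, set $d(t)=(1-i/H)d_{j-1}+(i/H)d_j$. The integrand in (8) is at least $\lambda_n+\epsilon-d(t)$, and $C_1S/H\le\epsilon/4$. Therefore (6) holds with $t_1=2H^2$, $X=0$, and
$$X'(J)=\big[A_n(J)-\lambda_n|J|\big]-\big[M_n(J)-\tilde M_n(J)\big]+\int_J\big(d(t)-\mathbb E[d(t)]\big)\,dt.$$

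For $|J|\ge4/S$, the first two terms have $L^4$ norm at most $C\sqrt{S|J|}$, by (4) and Lemma 6. The third term equals $\sum_jc_j(d_j-\mathbb E[d_j])$, for deterministic coefficients with $0\le c_j\le2H^2$ and $\sum_jc_j=|J|$. By (5), it obeys the same bound.

Apply Lemma 5 with $p=4$, $W=4/S$, and $\sigma=C\sqrt S$. It gives $\mathbb E[Q_n(t)]\le C(1+S/\epsilon)\le CV$ for $t\ge2H^2(1+8\gamma V)$. □

Thus any total gap $\epsilon\le cS$ is achievable with $\overline Q=O(S/\epsilon)$. By Theorem 1, System I requires $\overline Q\ge S/(128\epsilon)$ whenever $\epsilon\le S/128$. In particular, even for fixed $S$, no better order is possible without a further assumption.

## V. The Dynamic Algorithm for the Affine Case

Now suppose the Affine Assumption holds and $\eta$ is known. Small zero-mean errors in the estimated rates then cost no power on average, so a short estimation window can be used. However, we can no longer afford to pad superframes. The second algorithm pads only once, at time $0$.

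Let $h=\eta S/2$. Consider the grid $h\mathbb Z^N\cap[0,R]^N$, where $R$ is the smallest multiple of $h$ that is at least $(\gamma+1)S$. It has at most $C$ points. For a grid point $v$ and $y\ge0$, define the multilinear interpolation weight
$$w_v(y)\triangleq\prod_n\Big(1-\frac{|\min[y_n,R]-v_n|}{h}\Big)^+.$$
These weights sum to $1$, and $\sum_vw_v(y)v=y$ on $[0,R]^N$.

For each $s$ and $v$, write $z_s(v)$ as a convex combination of the points of at most $N+2$ actions. Call each resulting pair of a grid point and an action a *track* of server $s$. Every server has at most $K$ tracks, for a constant $K$. Write $(e_{si},T_{si},\mu_{si})$ for the action of track $i$.

If track $i$ has weight $\theta$ at grid point $v$, define its *time share* by $\pi_{si}(y)=\theta w_v(y)$. Then
$$\sum_i\pi_{si}(y)=1,\qquad|\pi_{si}(y)-\pi_{si}(y')|\le C|y-y'|/S.\tag{11}$$

The algorithm has a parameter $L\ge2$. Set
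$$\epsilon=\sqrt S\exp(-L),\qquad W=1+\kappa'L/S,\qquad\tau=T_0+KT^{max}.$$
The constant $\kappa'\ge2$ is fixed in the proof of Lemma 8.

- Let $\hat\lambda(t)$ be the vector of arrival counts in $(t-W,t]$ divided by $W$, with no arrivals before time $0$. Set $y(t)=\hat\lambda(t)+\epsilon\mathbf 1$.
- Each track independently draws an initial credit $u_{si}$, uniform on $[0,T_{si})$. It *releases* one frame of its action each time $u_{si}+\int_0^t\pi_{si}(y(r))\,dr$ first reaches a positive multiple of $T_{si}$.
- Server $s$ runs null frames until time $\tau-\sum_iu_{si}$, which is at least $T_0$. It then runs its released frames back to back, in order of release.

### A. The Frame Start Times

The next lemma shows that each frame is released before it is needed, so the algorithm is causal. It also shows that the starts remain spread out, however the time shares vary.

*Lemma 7:* With probability $1$, every released frame starts between $T_0$ and $\tau$ time units after its release. Further, there are fixed probability measures $\nu_{si}$ on $[0,\tau]$ with the following property. Given $\mathcal F$, the expected number of track $i$ frames that server $s$ starts in $J\subset[\tau,\infty)$ is
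$$\frac1{T_{si}}\int\nu_{si}(da)\int_{J-a}\pi_{si}(y(t))\,dt.\tag{12}$$

*Proof:* Condition on $\mathcal F$ and drop the index $s$. Define
$$\Pi_i(t)=\int_0^t\pi_i(y(r))\,dr,\qquad c_i(t)=(u_i+\Pi_i(t))\bmod T_i.$$
For fixed $t$, the variables $c_i(t)$ are independent and uniform on $[0,T_i)$. A track releases at a specified time with probability zero. By independence, almost surely no two tracks release together.

Suppose track $i$ releases a frame at time $t$. The earlier frames of that track have total length $u_i+\Pi_i(t)-T_i$. Those of a track $l\ne i$ have total length $u_l+\Pi_l(t)-c_l(t)$. Add these lengths to the initial padding, and use $\sum_l\Pi_l(t)=t$. The initial credits cancel, and the frame starts at
$$t+\tau-T_i-\sum_{l\ne i}c_l(t).$$
The delay after release therefore lies in $[T_0,\tau]$.

The release times of track $i$ depend only on $u_i$. Given $u_i$, the delay of each of its frames is distributed as $\tau-T_i-\sum_{l\ne i}u_l$. Call this distribution $\nu_i$. The expected number of track $i$ releases by time $t$ is $\mathbb E\lfloor(u_i+\Pi_i(t))/T_i\rfloor=\Pi_i(t)/T_i$. Convolving this mean measure with $\nu_i$ gives (12). □

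### B. Performance Analysis

Define the planned power and service rate by
$$(F(y),g(y))\triangleq\sum_{s,i}\pi_{si}(y)\frac{(e_{si},\mu_{si})}{T_{si}}=\sum_vw_v(y)\sum_sz_s(v).$$
Let $\Phi_a$ be the affine function that agrees with $\Phi$ on the set in the Affine Assumption. Its coefficients on $y_1,\ldots,y_N$ lie in $[0,C]$, by monotonicity of $\Phi$ and Lemma 2. Set $b(y)=|y-\lambda|$ if $|y-\lambda|>\eta S/2$, and $b(y)=0$ otherwise.

*Lemma 8:* There is a constant $C_2$ such that for all $y\ge0$,
$$F(y)\le\Phi_a(y)+C_2b(y),\qquad g_n(y)\ge y_n-C_2b(y).\tag{13}$$
Further, constants $\kappa'$ and $L_0$ can be chosen so that $C_2\|b(y(t))\|_4\le\epsilon/2$ for all $L\ge L_0$ and $t\ge W$.

*Proof:* If $|y-\lambda|\le\eta S/2$, every grid point of positive weight is within $\eta S$ of $\lambda$. Then $F(y)=\Phi_a(y)$ and $g(y)\ge y$. Otherwise, $S\le Cb(y)$, so $F(y)$, $|\Phi_a(y)|$, and $y_n$ are all at most $Cb(y)$. This proves (13).

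Take $L_0\ge\max[2,\log(4/\eta)]$, so that $\epsilon\le\eta S/4$. If $b(y(t))>0$, then $|\hat\lambda(t)-\lambda|>\eta S/4$ and $b(y(t))\le2|\hat\lambda(t)-\lambda|$. By (4), this event has probability at most $2N\exp(-cSW)$, and $\|\hat\lambda(t)-\lambda\|_8\le C\sqrt S$. Hölder's inequality gives
$$\|b(y(t))\|_4\le C\sqrt S\exp(-c_1SW),$$
where $c_1>0$ does not depend on $\kappa'$. With $\kappa'=\max[2,2/c_1]$, the right side is at most $C\epsilon\exp(-L)$. Increasing $L_0$ completes the proof. □

*Theorem 4:* Suppose the assumptions of Section II, the Slack Assumption, and the Affine Assumption hold, with $\eta$ known. There are constants $L_0$ and $C$, independent of $S$, with the following property. For all $L\ge L_0$, with $\epsilon=\sqrt S\exp(-L)$, and all $t\ge C(S+L)/\epsilon$, the algorithm of this section satisfies:

(a) $\mathbb E[\mathcal E(t)]/t\le\Phi(\lambda)+C\epsilon$.

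(b) $\sum_n\mathbb E[Q_n(t)]\le C(\sqrt{SL}+L)$.

The same bounds hold for $\overline P$ and $\overline Q$.

*Proof:* (a) Each frame starts after its release. By time $t$, a track has released at most $1+\int_0^t\pi_{si}(y(r))\,dr/T_{si}$ frames. Including the initial padding, we have
$$\mathcal E(t)\le CS+\int_0^tF(y(r))\,dr.$$
For $r\ge W$, the mean of $y(r)$ is $\lambda+\epsilon\mathbf 1$. Lemma 8 then gives $\mathbb E[F(y(r))]\le\Phi(\lambda)+C\epsilon$. For $r<W$, use $F\le CS$. Since $SW\le C(S+L)$, part (a) follows.

(b) Fix $n$. Let $t_1=W+\tau$ and $p=2L$, so that $4\le p\le SW$. For $J\subset[t_1,\infty)$, define
$$\begin{aligned}
X_1(J)&=A_n(J)-\int_J\hat\lambda_n(t)\,dt,\\
X_2(J)&=\tilde M_n(J)-\int_Jg_n(y(t))\,dt,\\
X_3(J)&=M_n(J)-\tilde M_n(J),\\
X'(J)&=C_2\int_J\big(b(y(t))-\mathbb E[b(y(t))]\big)\,dt.
\end{aligned}$$
By Lemma 8, inequality (6) holds with $X=X_1-X_2-X_3$. We verify (7) term by term, for $|J|\ge p/S$.

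*The term $X_1$.* We have
$$X_1(J)=\frac1W\int_0^W\big[A_n(J)-A_n(J-a)\big]\,da.$$
After the overlap cancels, the integrand is the difference of two Poisson counts on intervals of equal length, at most $\min[|J|,W]$. By (4) and Minkowski's inequality, $\|X_1(J)\|_p\le C\sqrt{pS\min[|J|,W]}$.

*The term $X_2$.* Let $f_{si}(t)=\pi_{si}(y(t))-\pi_{si}(\lambda+\epsilon\mathbf 1)$. By (12),
$$X_2(J)=\sum_{s,i}\frac{(\mu_{si})_n}{T_{si}}\int\nu_{si}(da)\Big[\int_{J-a}f_{si}(t)\,dt-\int_Jf_{si}(t)\,dt\Big].$$
By (4) and (11), $\|f_{si}(t)\|_p\le(C/S)\sqrt{pS/W}$ for $t\ge W$. The symmetric difference of $J$ and $J-a$ has length at most $2\min[|J|,\tau]$. Since $W\ge1$,
$$\|X_2(J)\|_p\le C\min[|J|,1]\sqrt{pS/W}\le C\sqrt{pS\min[|J|,W]}.$$

*The term $X_3$.* By Lemma 7, the number of frames of a track started by time $t$ lies between the numbers released by times $t-\tau$ and $t$. It is therefore within $C$ of $\int_0^t\pi_{si}(y(r))\,dr/T_{si}$, which is $\mathcal F$-measurable. Hence $M_{sn}(J)$ is within $C$ of its conditional mean for every $J$.

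For $|J|\le1$, we also have $0\le M_{sn}(J)\le C$, with conditional mean at most $C|J|$ by (12). The conditional variance is thus at most $C\min[|J|,1]$ for every $J$. The servers are independent given $\mathcal F$, so (4) gives
$$\|X_3(J)\|_p\le C\big(\sqrt{pS\min[|J|,1]}+p\big)\le C\sqrt{pS\min[|J|,W]}.$$

*The term $X'$.* Cut $J$ into consecutive pieces of length $W$, with the last possibly shorter. By Lemma 8, each piece contributes a zero-mean variable with $L^4$ norm at most $\epsilon\min[|J|,W]$. Since $y(t)$ depends only on arrivals in $(t-W,t]$, the odd-numbered contributions are independent, as are the even-numbered ones. By (5), $\|X'(J)\|_4\le C\epsilon\sqrt{W|J|}$.

Now apply Lemma 5 with $\sigma=C\epsilon\sqrt W$. For $t\ge CSW/\epsilon$, it gives
$$\mathbb E[Q_n(t)]\le C\Big(\sqrt{L(S+\kappa'L)}+L\exp(-L)\sqrt S+\epsilon W\Big).$$
The last two terms are at most $C\sqrt S$. This proves (b). □

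Shifting $L$ by a constant shows that any total gap $\epsilon\le c\sqrt S$ is achievable with $\overline Q=O(\sqrt{SL}+L)$, where $L=\log(\sqrt S/\epsilon)$. Conversely, for $c$ small enough, Theorem 2 shows that such a gap in System II requires $\overline Q^{\,2}/(S+\overline Q)\ge c'L$ for a constant $c'>0$. This forces both $\overline Q\ge\sqrt{c'SL}$ and $\overline Q\ge c'L$. Both terms in Theorem 4 are therefore necessary.

## VI. Conclusions

This paper determines the worst-case order of the power and backlog tradeoff for asynchronous servers with bounded frames, adjustable idle times, and slack proportional to $S$. For a total gap $\epsilon\le cS$, the optimal backlog is $\Theta(S/\epsilon)$. Under the Affine Assumption, for $\epsilon\le c\sqrt S$, it is $\Theta(\sqrt{SL}+L)$ with $L=\log(\sqrt S/\epsilon)$. Both orders are achieved without knowing the arrival rates, by keeping the frame starts of different servers spread out. The lower bounds concern specific systems, so other systems can have smaller backlog. We have not determined the joint tradeoff for smooth, strictly convex power functions, for random frame lengths, or for servers that know only their own option sets.

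## References

[1] M. J. Neely. Asynchronous scheduling for energy optimality in systems with multiple servers. *Proc. Conf. on Information Sciences and Systems (CISS)*, 2012.

[2] X. Wei and M. J. Neely. Asynchronous optimization over weakly coupled renewal systems. *Stochastic Systems*, 2018. arXiv:1608.00195.

[3] R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, vol. 48, no. 5, 2002.

[4] M. J. Neely. Optimal energy and delay tradeoffs for multiuser wireless downlinks. *IEEE Transactions on Information Theory*, vol. 53, no. 9, 2007.

[5] L. Huang and M. J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control*, 2011. arXiv:0904.3795.

[6] M. J. Neely. Energy-aware wireless scheduling with near optimal backlog and convergence time tradeoffs. arXiv:1411.4740, 2014.

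[7] D. Mukherjee, S. Dhara, S. Borst, and J. S. H. van Leeuwaarden. Optimal service elasticity in large-scale distributed systems. arXiv:1703.08373, 2017.

[8] Y. Hong, Q. Xie, and W. Wang. Near-optimal stochastic bin-packing in large service systems with time-varying item sizes. arXiv:2209.04123, 2022.

[9] D. Gamarnik and D. A. Goldberg. Steady-state GI/GI/n queue in the Halfin–Whitt regime. *Annals of Applied Probability*, vol. 23, no. 6, pp. 2382-2419, 2013.

[10] Y. Li and D. A. Goldberg. Simple and explicit bounds for multiserver queues with $1/(1-\rho)$ scaling. *Mathematics of Operations Research*, 2025. doi:10.1287/moor.2022.0131.

[11] A. Demers, S. Keshav, and S. Shenker. Analysis and simulation of a fair queueing algorithm. *Proc. ACM SIGCOMM*, 1989.

[12] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, vol. 20, 1949.

[13] J. M. Harrison. Assembly-like queues. *Journal of Applied Probability*, vol. 10, 1973.

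[14] K. J. Arrow, T. Harris, and J. Marschak. Optimal inventory policy. *Econometrica*, vol. 19, 1951.

[15] M. J. Neely. Intelligent packet dropping for optimal energy-delay tradeoffs in wireless downlinks. *IEEE Transactions on Automatic Control*, vol. 54, no. 3, 2009.

[16] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
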